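\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\CF}{\operatorname{CF}}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Add}{\operatorname{Add}}
\newcommand{\HB}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{Contextual Fraction over Table Languages with Equality:\\
Iterated Holonomy, Dynamic Maintenance, and a Decidable Dichotomy}
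\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a permutation gain graph, the noncontextual fraction equals the mass of the
holonomy fixed set. We determine how far this method extends. Fix a finite
outcome set, and let $\Delta$ be any finite or infinite set of probability
tables of bounded arity that contains the equality tables for its marginals.
We define one upper bound $\HB$ on the noncontextual fraction, independent of
$\Delta$, by repeating the holonomy calculation on smaller and smaller outcome
sets. The bound is exact on all models over $\Delta$ if and only if $\Delta$
satisfies two substitution identities. In that case, with unit-cost arithmetic,
the contextual fraction of a model with $m$ contexts is computable in $O(m)$
time and maintainable under arbitrary insertions and deletions in
$O(\log^2m)$ amortized time. Moreover, a submodel with $t$ boundary observables
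has an exact summary of $O(t)$ words. In every other case, there is a
$\delta>0$ such that summaries with additive error $\delta$ need $\Omega(t^2)$
bits. Maintaining the value within $\delta$ in $m^{o(1)}$ time would then answer
$n$ online Boolean vector--matrix--vector queries in $n^{2+o(1)}$ total time.
For finite rational $\Delta$, it is decidable which case holds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Local probability tables can agree on every overlap and still have no joint
distribution \cite{Vorobev,AB}. The noncontextual fraction $\NCF$ is the
largest mass of a global measure that fits under all the tables, and the
contextual fraction is $\CF=1-\NCF$ \cite{ABM}. It is the value of a linear
program with exponentially many variables, and it is NP-hard to evaluate.

Katende \cite{Katende} found a class on which this program collapses. Suppose
that every table transports a root distribution $p$ along a permutation, and
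let $H$ be the holonomy group. Then
\begin{equation}
\label{eq:katende}
\NCF=p(\Fix(H)).
\end{equation}
This gives a linear-time algorithm and a data structure for updates outside a
fixed spanning tree. That paper asks whether arbitrary updates can be handled.
For other languages of tables it classifies the threshold $\CF<1$, and leaves
the value itself unclassified.

Behind both points is one question: for which local tables can the contextual
fraction be kept up to date as cheaply as the connectivity of a graph? This
paper shows that a single algorithm answers it. The algorithm performs the
calculation \eqref{eq:katende} on each permutation component of a model,
merges outcomes in all possible ways, and repeats. Its output $\HB$ always
satisfies $\NCF\leq\HB$. If the inequality is strict on even one model over a
language with equality, then that language can encode arbitrary Boolean
matrices with a constant gap in $\CF$.

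\subsection{Computational setting and earlier work}

The packing formulation in Section~\ref{sec:packing}, and its translation into
compatible models by equality tables, come from \cite{Katende,Katende2}. The
second of these papers proves NP-hardness for particular tables, including the
uniform not-all-equal table, and treats bounded treewidth. Neither classifies
the value over all languages.

The two identities used here are quantitative versions of rectangularity,
which corresponds to Mal'tsev polymorphisms (see \cite{DR}), and of
$2$-decomposability, which corresponds to majority polymorphisms \cite{BP}.
For ordinary constraint satisfaction, this pair governs constant-query testing
of assignments \cite{CVY}. Detecting algebraic identities by counting
definable relations goes back to \cite{BIMMVW}, and extracting an addition
from a rectangular relation that does not decompose is a standard idea (see
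\cite{KS}). These results concern sets of solutions. They do not control
$\NCF$, where many solutions compete for the same real capacities.
Example~\ref{ex:noise} gives a language on the hard side whose support problem
is trivial.

The online matrix--vector (OMv) framework is due to Henzinger, Krinninger,
Nanongkai, and Saranurak \cite{HKNS}. Berkholz, Keppeler, and Schweikardt used
it to classify fixed conjunctive queries under database updates \cite{BKS}.
The first case of Lemma~\ref{lem:matrix} follows their reductions. Covering
graphs \cite{GT}, dynamic connectivity \cite{HK,HLT}, and the G\'acs--K\"orner
common part of two random variables \cite{GK} are used as known tools.

\subsection{Contributions}

Throughout, unless stated otherwise, the outcome set and the arity bound are
fixed, and additions and comparisons of table entries have unit cost.

\begin{enumerate}
\item The bound $\HB$ is defined for all models. It takes linear time to
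evaluate and $O(\log^2m)$ amortized time to maintain
(Theorem~\ref{thm:dynamic}). A special case handles the arbitrary gain updates
asked about in \cite{Katende}.

\item For a language with equality, $\HB=\NCF$ on all models exactly when the
\emph{zigzag} and \emph{triangle} identities hold
(Theorems~\ref{thm:exact} and~\ref{thm:main}). The main step shows that a long
zigzag of copies of a table retains only its marginals and its common part.

\item For every other language with equality, approximation within some
constant requires boundary summaries of quadratic size. This bound is
unconditional. Dynamic approximation requires polynomial time per operation,
provided that $n$ online vector--matrix--vector queries need time
$n^{2+\gamma}$ for some $\gamma>0$ (Theorem~\ref{thm:main}).

\item For finite rational languages with equality, the dichotomy is decidable
(Theorem~\ref{thm:decide}).
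\end{enumerate}

\section{Contextual Fraction as a Packing Problem}
\label{sec:packing}

Let the outcome set be $[k]=\{1,\dots,k\}$. Write $|w|$ for the mass of a
measure $w$, and $c_*w$ for its image under a map $c$. Inequalities between
measures are entrywise.

\begin{definition}[Networks and packings]
A \emph{table} of arity $r\geq2$ is a measure on $[k]^r$ of mass at most one.
A \emph{network} $I$ consists of a finite set of variables and a finite list of
constraints $w(x_1,\dots,x_r)$, in which variables may repeat. Given a measure
on assignments $g$, the \emph{load} on $(x_1,\dots,x_r)$ is its image under
$g\mapsto(g(x_1),\dots,g(x_r))$. A \emph{packing} is a measure of mass at most
one whose load on each constraint is at most the table of that constraint.
The largest mass of a packing is $\nu(I)$.
\end{definition}

A \emph{homomorphism} $J\to I$ maps variables to variables and sends every
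constraint to a constraint with the same table. Packings pull back, so
$\nu(I)\leq\nu(J)$. On a disjoint union, $\nu$ is the minimum over the parts:
scale their packings to equal mass and couple them independently.

A \emph{sorted language} $\Lambda$ is a set of tables with a sort attached to
each position. In a $\Lambda$-network, each variable has a sort and occupies
only positions of that sort. Homomorphisms of such networks preserve sorts.

\begin{definition}[Table language with equality]
A \emph{table language with equality} is a set $\Delta$ of probability tables
of bounded arity, where the sort of a position is its marginal distribution.
For each sort $\pi$, the set $\Delta$ must contain
\[
e_\pi(a,b)=\pi(a)\1[a=b].
\]
By convention, every variable $x$ of sort $\pi$ in a $\Delta$-network carries
the loop $e_\pi(x,x)$.
\end{definition}

The loops do not affect $\nu$. Adding $e_\pi(x,y)$ has the same effect on $\nu$
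as identifying $x$ with $y$.

\begin{proposition}[Networks and empirical models \cite{Katende,Katende2}]
\label{prop:models}
A compatible empirical model with tables in $\Delta$ is a $\Delta$-network
with $\nu=\NCF$. Conversely, a $\Delta$-network $I$ translates into a
compatible model over $\Delta$ with $\NCF=\nu(I)$, using $O(1)$ contexts for
each constraint.
\end{proposition}

\begin{proof}
The first statement is the linear program of \cite{ABM}. For the second, give
each position of each constraint a fresh observable, and join it to the
original variable by an equality context. Two contexts then share at most one
observable, on which their marginals agree. In an assignment of positive
weight, every copy equals its original. The capacities of the equality
contexts are implied by those of the original constraints.
\end{proof}

We may therefore work with networks, for both upper and lower bounds.

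A \emph{gadget} $\varphi$ is a network with a list of distinct variables
called \emph{ports}, which may be divided into blocks. For tuples $x,y$ of
variables of the right sorts, $I+\varphi(x,y)$ is obtained by adding a fresh
copy of $\varphi$ to $I$ and identifying its ports with $x,y$. These tuples may
contain repetitions. We say that $I$ \emph{satisfies} $\varphi(x,y)$ if some
homomorphism $\varphi\to I$ sends the ports to $x,y$.

\begin{definition}[Zigzag and triangle identities]
For a function $f$ on $\Lambda$-networks, consider
\begin{align}
f\bigl(I+\varphi(x,y)\bigr)
&=f\bigl(I+\varphi(x,y')+\varphi(x',y')+\varphi(x',y)\bigr),
\tag{Z}\label{eq:Z}\\
f\bigl(I+\varphi(x,y,z)\bigr)
&=f\bigl(I+\varphi(x',y,z)+\varphi(x,y',z)+\varphi(x,y,z')\bigr).
\tag{T}\label{eq:T}
\end{align}
Here $I$ and $\varphi$ range over $\Lambda$-networks and $\Lambda$-gadgets,
the tuples $x,y,z$ lie in $I$, and $x',y',z'$ consist of fresh distinct
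variables. The language $\Lambda$ is \emph{closed} if $\nu$ satisfies both
identities.
\end{definition}

\section{The Iterated Holonomy Bound}
\label{sec:bound}

Let $I$ be a network of binary tables on $[k]$. Variables that occur in no
constraint are ignored. Write $w_1,w_2$ for the marginals of a table $w$. Let
$\capa(x,a)$ be the least of the numbers $w_i(a)$, taken over all constraints
that have $x$ in position $i$.

Call a table a \emph{matching table} if its support lies in the graph of a
permutation. Call it \emph{diagonal} if that permutation can be taken to be
the identity. A \emph{component} of $I$ means a connected component of the
graph formed on its variables by the matching constraints. A \emph{section} of
a component $K$ is a map $g:K\to[k]$ that selects a positive entry of every
matching constraint in $K$. A section is determined by its value at any one
variable. For $x\in K$, put
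\begin{equation}
\label{eq:p}
p_x(a)=
\begin{cases}
\min_{y\in K}\capa(y,g(y))&\text{if a section $g$ has $g(x)=a$},\\
0&\text{if there is no such section}.
\end{cases}
\end{equation}
On a compatible gain graph, $p_x$ at the root is the restriction of the root
distribution to $\Fix(H)$.

Choose a root $r$ and a spanning tree of $K$, and extend the support of each
tree constraint to a permutation. Multiplying along tree paths gives
\emph{transports} $\tau_x$. They satisfy $g(x)=\tau_x(g(r))$ for every
section, and $p_x=(\tau_x)_*p_r$.

\begin{definition}[Iterated holonomy bound]
For $k\geq2$, the network $\rho I$ on $[k-1]$ has a variable $x^c$ for each
variable $x$ and each map $c:[k]\to[k-1]$. For all such maps $c,d$, it has the
following constraints:
\begin{enumerate}[label=(R\arabic*)]
\item for each constraint $w(x,y)$, the table $(c\times d)_*w$ on $(x^c,y^d)$;
\item for each variable $x$, the table $(c,d)_*p_x$ on $(x^c,x^d)$, where
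$(c,d)(a)=(c(a),d(a))$.
\end{enumerate}
Define $\HB(I)=\HB(\rho I)$. For $k=1$, let $\HB(I)$ be the least table entry,
or $1$ if there are no constraints.

For a network of any arity, let $I^{(2)}$ replace each constraint by its
marginals on all pairs of positions, and put $\HB(I)=\HB(I^{(2)})$.
\end{definition}

\begin{lemma}[Basic properties]
\label{lem:basic}
Let $I,J$ be binary networks on $[k]$.
\begin{enumerate}[label=(\roman*)]
\item $\nu(I)\leq\HB(I)\leq|w|$ for every table $w$ of $I$. For $k\geq2$,
also $\HB(I)\leq|p_x|$ for every $x$.
\item Suppose that $h$ maps the variables of $J$ to those of $I$, and that for
each constraint $w(x,y)$ of $J$ there is a constraint $w'(hx,hy)$ of $I$ with
$w'\leq w$. Then $\HB(I)\leq\HB(J)$.
\item Identifying two variables joined by a diagonal constraint preserves
$\HB$.
\item The value $\HB(\rho I)$ is unchanged if \textup{(R2)} is imposed only at
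a set of variables that meets every component.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i)--(iii) are clear for $k=1$, and we use induction on $k$.

(i) An assignment of positive weight in a packing restricts to a section on
each component. Hence the load on $x$ is at most $p_x$. Giving $x^c$ the value
$c(g(x))$ therefore produces a packing of $\rho I$, so
$\nu(I)\leq\nu(\rho I)\leq\HB(I)$. The upper bounds follow because $\rho I$
contains tables of masses $|w|$ and $|p_x|$.

(ii) A table below a matching table is a matching table. Thus $h$ sends each
component into a component, and sections pull back to sections. Since
$\capa^I(hy,a)\leq\capa^J(y,a)$, we get $p^I_{hx}\leq p^J_x$. The map
$x^c\mapsto(hx)^c$ now satisfies the hypothesis for $\rho J$ and $\rho I$.
In particular, duplicate constraints do not affect $\HB$.

(iii) Every section agrees on the two variables $x,y$, so identifying them
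changes none of the vectors \eqref{eq:p}. Up to duplicates, the effect on
$\rho I$ is to identify $x^c$ with $y^c$ for every $c$. Each of these pairs is
joined by a diagonal constraint of type (R1).

(iv) Choose the root $r$ of each component in the given set. If $w(x,y)$ is
supported on the graph of $\sigma$, then (R1) joins $x^{c\sigma}$ to $y^c$ by
a diagonal table. Applying (iii) along the tree, we may therefore identify
\begin{equation}
\label{eq:transport}
x^c\quad\text{with}\quad r^{c\tau_x}
\end{equation}
for all $x$ and $c$. After this, each (R2) constraint at $x$ duplicates one at
$r$, because $(c,d)_*p_x=(c\tau_x,d\tau_x)_*p_r$.
\end{proof}

Every packing of $I$ is a packing of $I^{(2)}$, so $\nu\leq\HB$ holds in all
arities.

\section{Exactness on Closed Languages}
\label{sec:exact}

The proof simplifies a network step by step. Each step introduces new tables,
so we must show that it preserves both the value of the network and the
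closedness of the language.

A gadget \emph{implements} a table $w$ if the loads that its packings place on
its ports are exactly the measures below $w$. We use one elementary fact: the
images $c_*q$ with $q\leq p$ are exactly the measures below $c_*p$. To obtain a
given image, scale $p$ separately on each fibre of $c$.

\begin{lemma}[Implementation and projection]
\label{lem:implement}
Let $\Lambda$ be a closed sorted language.
\begin{enumerate}[label=(\roman*)]
\item If a $\Lambda$-gadget $\psi$ implements $w$, then exchanging $w$ and
$\psi$ preserves $\nu$, and $\Lambda\cup\{w\}$ is closed.
\item Adding marginals of tables of $\Lambda$ preserves closedness, and
$\nu(I)=\nu(I^{(2)})$ for every $\Lambda$-network $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A packing that uses $\psi$ restricts to one that uses $w$. Conversely, the
load on a constraint $w$ is the port load of some packing of $\psi$. Sample the
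internal variables from that packing, conditionally on the ports. Substituting
$\psi$ for $w$ commutes with attaching gadgets, so both identities transfer.

(ii) A marginal is implemented by the original table with fresh variables in
the other positions. For a table of arity at least three, apply \eqref{eq:T}
with the first position, the second position, and the remaining positions as
blocks. This replaces the table by three marginals of smaller arity, which
together cover all pairs of positions. Repeat until all tables are binary.
\end{proof}

Let $w$ be a nonzero binary table. Regard its support as the edge set of a
bipartite graph, and number the connected pieces that contain an edge as
$1,\dots,s$. Let $\alpha,\beta:[k]\to[s]$ give the piece of a left outcome and
of a right outcome, with arbitrary values at isolated outcomes. This is the
common part of \cite{GK}. Define
\[
w^{\mathrm L}(a,i)=w_1(a)\1[\alpha(a)=i],\qquad
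w^{\mathrm R}(b,i)=w_2(b)\1[\beta(b)=i].
\]
The first positions inherit their sorts from $w$, and the second positions
share one new sort. To \emph{split} $w(x,y)$ is to replace it by
$w^{\mathrm L}(x,z)+w^{\mathrm R}(y,z)$ with $z$ fresh.

\begin{lemma}[Splitting]
\label{lem:split}
Let $\Lambda$ be closed and let $w\in\Lambda$ be binary and nonzero. Splitting
an occurrence of $w$ in a $\Lambda$-network preserves $\nu$, and
$\Lambda\cup\{w^{\mathrm L},w^{\mathrm R}\}$ is closed.
\end{lemma}

\begin{proof}
Write $Z_\infty(x,y)$ for the split constraint. It requires that
$\alpha(g(x))=\beta(g(y))$ and that the loads on $x,y$ be at most $w_1,w_2$.
Let $Z_N(x,y)$ be the path of $2N+1$ copies of $w$ with alternating
orientations. Its supported assignments are the walks of length $2N+1$ from
$g(x)$ to $g(y)$ in the support graph.

\emph{Claim.} In any network, replace some occurrences of $Z_\infty$ by $Z_N$.
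As $N\to\infty$, the value tends to the original value.

A packing of $Z_N$ meets the requirements of $Z_\infty$, which gives one
inequality. For the other, take a packing that uses $Z_\infty$. Extend it
independently across each occurrence, as follows. Given $g(x)=a$ and $g(y)=b$,
choose an edge $e$ at $a$ with probabilities $w(a,\cdot)/w_1(a)$, and an edge
$e'$ at $b$ with probabilities $w(\cdot,b)/w_2(b)$. The measures induced on $e$
and on $e'$ are both at most $w$. Choose $j$ uniformly from $\{0,\dots,N-k\}$,
independently of everything else. Walk back and forth on $e$ for $2j$ steps,
follow a shortest path from $a$ to $b$, and spend the remaining steps going
back and forth on $e'$. The shortest path has odd length at most $2k-1$, so
the walk fits and ends at $b$.

Fix a step $i$. It uses $e$ if $i\leq2j$, and it uses $e'$ if $i\geq2j+2k$.
These events are disjoint and depend only on $j$, so together they contribute
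load at most $w$. At most $k$ values of $j$ remain, and for those the step uses
some edge of the support. If $w_{\min}$ is the least positive entry of $w$,
the load on step $i$ is therefore at most
\[
(1+\varepsilon_N)w,\qquad
\varepsilon_N=\frac{k}{(N-k+1)\,w_{\min}}.
\]
Dividing the whole measure by $1+\varepsilon_N$ gives a packing. This proves
the claim.

By repeated use of \eqref{eq:Z}, replacing $w$ by $Z_N$ preserves $\nu$ on
$\Lambda$-networks. The claim now gives the first statement of the lemma.

For the second, translate a network $I$ over the enlarged language into a
network $I_N$. Replace each variable $z$ of the new sort by a variable $\hat z$
with the sort of the second position of $w$. Then substitute
\[
w^{\mathrm L}(x,z)\mapsto Z_N(x,\hat z),\qquad
w^{\mathrm R}(y,z)\mapsto Z_N(u,y)+Z_N(u,\hat z),
\]
with a fresh $u$ for each occurrence.

We have $\nu(I_\infty)=\nu(I)$. From a packing of $I_\infty$, set
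$g(z)=\beta(g(\hat z))$. Conversely, in a packing of $I$, the load on a
constrained variable $z$ is at most $\alpha_*w_1=\beta_*w_2$. Sample $\hat z$
from $w_2$ and each $u$ from $w_1$, conditioned on the piece $g(z)$. Their
loads are then at most $w_2$ and $w_1$, as required.

Thus $\nu(I_N)\to\nu(I)$. For finite $N$, the network $I_N$ is over $\Lambda$,
and the translation commutes with attaching gadgets. Both identities therefore
pass to the limit.
\end{proof}

\begin{theorem}[Iterated holonomy identity]
\label{thm:exact}
If $\Lambda$ is a closed sorted language on $[k]$, then $\nu(I)=\HB(I)$ for
every $\Lambda$-network $I$.
\end{theorem}

\begin{proof}
We prove $\HB(I)\leq\nu(I)$ by induction on $k$, for all closed languages at
once. The case $k=1$ is immediate. By Lemma~\ref{lem:implement}, assume that
$I$ is binary. If it contains a zero table, both values vanish, so assume that
it does not. Duplicate every nonmatching constraint.

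\emph{Splitting.} Split all nonmatching constraints. By
Lemma~\ref{lem:split}, the value is unchanged and the language stays closed.
A support graph with $k$ pieces is the graph of a permutation. Hence the maps
$\alpha,\beta$ used here take values in $[k-1]$.

Call the new constraints \emph{legs}. A leg joins an old variable $x_\ell$ to
a new variable $z_\ell$. It forces $g(z_\ell)=\gamma_\ell(g(x_\ell))$, where
$\gamma_\ell$ is the relevant $\alpha$ or $\beta$. Because of the duplication,
each component $K$ of $I$ has either no legs or at least two.

\emph{Eliminating components.} Let $K$ have root $r$ and legs $1,\dots,d$.
Consider the gadget made of its matching constraints and its legs, with a
separate port for each leg. Its supported assignments are determined by
sections of $K$. Distinct sections differ at every variable of $K$, so they
use distinct entries of every table in the gadget. By \eqref{eq:p}, the only
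restriction on the weight of a section $g$ is therefore that it be at most
$p_r(g(r))$.

If $d=0$, then $K$ is a separate part of the network, of value $|p_r|$. If
$d\geq2$, the gadget implements
\[
(c_1,\dots,c_d)_*p_r,\qquad c_\ell=\gamma_\ell\tau_{x_\ell}.
\]
Replace it by this table, and then by the binary marginals of the table. This
leaves a network $J$ on the new variables, with constraints
\begin{equation}
\label{eq:J}
\bigl((c_\ell,c_{\ell'})_*p_r\bigr)(z_\ell,z_{\ell'}).
\end{equation}
By Lemma~\ref{lem:implement}, $J$ is over a closed language, and $\nu(I)$ is
the minimum of $\nu(J)$ and the masses $|p_r|$ of the components without legs.
The tables of $J$ are supported on $[k-1]$, so they form a closed language on
that set. Regarding $J$ as a network on $[k-1]$, induction gives
$\nu(J)=\HB(J)$.

\emph{Comparison with $\rho I$.} Let $I^\circ$ be obtained from $\rho I$ by
identifying the ends of every diagonal constraint. Then
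$\HB(I^\circ)=\HB(I)$ by Lemma~\ref{lem:basic}(iii). If $z$ came from
splitting $w(x,y)$, map $z$ to the class of $x^\alpha$. This is also the class
of $y^\beta$, since $(\alpha\times\beta)_*w$ is diagonal. By
\eqref{eq:transport}, each $z_\ell$ is thereby sent to the class of
$r^{c_\ell}$. So \eqref{eq:J} is sent to a constraint of type (R2), and
Lemma~\ref{lem:basic}(ii) gives
\[
\HB(I)=\HB(I^\circ)\leq\HB(J)=\nu(J).
\]
Finally, $\HB(I)\leq|p_r|$ for every root, by Lemma~\ref{lem:basic}(i).
\end{proof}

\section{Static Evaluation, Dynamic Maintenance, and Summaries}
\label{sec:algorithms}

The algorithms in this section compute $\HB$ on arbitrary networks and need no
information about a language. An inserted constraint comes with its table.

We use two known data structures. Starting from the empty graph on $N$
vertices, a spanning forest can be maintained deterministically under edge
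insertions and deletions in $O(\log^2N)$ amortized time, with at most two
forest changes per update \cite{HLT}. Euler-tour trees maintain the size and
the least vertex label of each tree in $O(\log N)$ time per link, cut,
relabelling, or query \cite{HK}. Parallel edges are handled by counters.

\begin{theorem}[Evaluation and maintenance]
\label{thm:dynamic}
Fix $k$ and an arity bound. For networks with at most $m$ constraints, $\HB$
can be computed in $O(m)$ operations. Starting from the empty network, it can
be maintained deterministically under arbitrary insertions and deletions in
$O(\log^2m)$ amortized operations, with $O(1)$ query time.
\end{theorem}

\begin{proof}
For a binary network, form the \emph{cover graph}. Its vertices are the pairs
$(x,a)$, labelled by $\capa(x,a)$. It has an edge from $(x,a)$ to $(y,b)$ for
each matching constraint $w(x,y)$ with $w(a,b)>0$.

Let $r$ be the least variable of a component $K$, and let $C$ be the connected
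part of the cover graph that contains $(r,a)$. If a section has $g(r)=a$, then
$C$ is its graph. Conversely, suppose that all labels on $C$ are positive. Then
each end of a matching constraint in $K$ has exactly one lift at every vertex
of $C$ above it. Thus $C$ covers $K$, and it is the graph of a section exactly
when $|C|=|K|$. In all cases,
\begin{equation}
\label{eq:cover}
p_r(a)=\1\bigl[|C|=|K|\bigr]\cdot\min_{(y,b)\in C}\capa(y,b).
\end{equation}

Put $I_k=I^{(2)}$, and let $I_{j-1}$ be $\rho I_j$ with (R2) imposed only at
the least variable of each component. By Lemma~\ref{lem:basic}(iv), $\HB(I)$ is
the least entry of $I_1$. Every $I_j$ has $O(m)$ constraints. Graph search and
\eqref{eq:cover} give the static bound.

For the dynamic bound, maintain the matching graph and the cover graph of each
$I_j$, and a heap for each capacity. An update to $I_j$ changes $O(1)$ edges
and labels. It affects at most two components before the update and at most
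two after it. Their roots and vectors \eqref{eq:cover} take $O(1)$ queries to
find. Hence the update causes $O(1)$ insertions and deletions in $I_{j-1}$.
There are $k$ levels. At the last level, a heap maintains the least entry.
\end{proof}

On a gain graph only the first level is needed, and $k$ may be part of the
input.

\begin{corollary}[Arbitrary gain updates]
Consider a permutation gain graph on $n$ vertices and $k$ states, with a fixed
root $r$ and root distribution $p$. For the component of $r$, compatibility and
$p(\Fix(H))$ can be maintained under edge insertions, edge deletions, and gain
changes in $O(k\log^2(kn))$ amortized time.
\end{corollary}

\begin{proof}
An update changes at most $2k$ cover edges. Two states $a,b$ lie in the same
$H$-orbit exactly when $(r,a)$ and $(r,b)$ are connected, so $k$ component
queries give all orbits. The model is compatible exactly when $p$ is constant
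on each orbit \cite{Katende}, and $\Fix(H)$ is the union of the singleton
orbits.
\end{proof}

This meets the $o(km)$ target of the open problem in \cite{Katende} whenever
$\log(kn)=o(\sqrt m)$.

\begin{remark}[A logarithmic lower bound]
Suppose that some $\Delta$-network has $\nu<1$. Build it from disjoint
constraints on distinct variables by identifying one pair at a time. Some
identification, of $x$ and $y$ in a network $I$, lowers $\nu$. Represent a
separate graph by equality constraints on variables of the same sort. Joining
$x$ and $y$ to two of its vertices lowers the value exactly when those vertices
are connected. By \cite[Theorem~2.4]{PD}, exact maintenance therefore needs
$\Omega(\log m)$ amortized probes per operation, with cells of $O(\log m)$
bits.
\end{remark}

Let $G$ be a network with a set $B$ of $t\geq2$ boundary variables. A
\emph{summary} of $G$ for a function $f$ is a record that, together with $P$,
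determines $f(G+P)$ for every network $P$ that shares only boundary variables
with $G$. A \emph{$\delta$-summary} determines this value within additive
error $\delta$. A word holds a number or $O(\log t)$ bits.

\begin{proposition}[Boundary summaries]
\label{prop:summary}
For fixed $k$, the function $\HB$ has summaries of $O(t)$ words. Over a finite
language, all numbers in these summaries and all values of $\HB$ lie in one
finite set, so $O(t\log t)$ bits suffice. This set is computable if the tables
are rational.
\end{proposition}

\begin{proof}
Pass to binary marginals and use induction on $k$. For $k=1$, record the least
entry. For $k\geq2$, root each component of $G$ that meets $B$ at a boundary
variable. For each $x\in B$, record its root, its transport, and the vector
$p_x$ computed in $G$. If $x$ is unconstrained in $G$, record that instead.

These data and $P$ determine the vectors $p_x$ of $G+P$ at all variables in
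$B$ or $P$. Indeed, propagate a proposed value along the matching constraints
of $P$ and the recorded transports. If propagation fails or is inconsistent,
the answer is zero. Otherwise it is the least of the recorded values and the
capacities in $P$ that are encountered.

Let $G'$ consist of the (R1) constraints of $G$ and the (R2) constraints of its
components that miss $B$. Let $P'$ consist of the (R1) constraints of $P$ and
the (R2) constraints of $G+P$ at variables in $B$ or $P$. Then
$\HB(G+P)=\HB(G'+P')$ by Lemma~\ref{lem:basic}(iv). The network $G'$ depends
only on $G$, while $P'$ is determined by $P$ and the record. They share only
the $O(t)$ variables $x^c$ with $x\in B$. Append a summary of $G'$.

Each number created in one round is a sum of at most $k^2$ entries from the
previous round. This gives the finite set.
\end{proof}

\section{Matrix Encodings and the Dichotomy}
\label{sec:dichotomy}

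Let $\Delta$ be a table language with equality. Call a real function $f$ on
$\Delta$-networks \emph{monotone} if it has two properties:
\begin{enumerate}[label=(\roman*)]
\item $f(I)\leq f(J)$ whenever $J\to I$;
\item adding an equality constraint has the same effect as identifying its
ends.
\end{enumerate}
Both $\nu$ and $\HB$ are monotone, the latter by Lemma~\ref{lem:basic}. The
next lemma will be applied to both. To \emph{pin} one tuple to another is to
add equality constraints coordinate by coordinate.

\begin{lemma}[Matrix encoding]
\label{lem:matrix}
Let $\Delta$ be finite, and let $f$ be a monotone function that violates
\eqref{eq:Z} or \eqref{eq:T}. There are $\lambda_0<\lambda_1$ with the
following property. For each Boolean $n\times n$ matrix $M$, one can build in
$O(n^2)$ time a network $G_M$ with $O(n)$ boundary variables. For
$S,T\subseteq[n]$, one can build in $O(n)$ time a set $P_{S,T}$ of equality
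constraints on the boundary. Neither the boundary nor $P_{S,T}$ depends on
$M$, and:
\begin{enumerate}[label=(\alph*)]
\item if $M$ vanishes on $S\times T$, then $f(G_M+P_{S,T})\geq\lambda_1$;
\item if some row in $S$ has exactly one $1$ in the columns $T$, then
$f(G_M+P_{S,T})\leq\lambda_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1: \eqref{eq:Z} fails.} The network on the right of \eqref{eq:Z}
maps to the one on the left, so in a violation it has the larger value. Call
it $J$. It satisfies $\varphi(a,b')$, $\varphi(a',b')$, and $\varphi(a',b)$ for
certain tuples, and
\[
\lambda_0:=f(J+\varphi(a,b))<f(J)=:\lambda_1.
\]
Form $G_M$ from $J$ by adding fresh tuples $u_i,v_j$, and a copy of
$\varphi(u_i,v_j)$ whenever $M_{ij}=1$. The boundary consists of these tuples
and the variables of $J$. Let $P_{S,T}$ pin $u_i$ to $a$ for $i\in S$, and
$v_j$ to $b$ for $j\in T$.

In situation (a), sending the remaining $u_i$ to $a'$ and the remaining $v_j$
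to $b'$ extends to a homomorphism into $J$. In situation (b), contracting the
pins gives a network that receives a homomorphism from $J+\varphi(a,b)$.

\smallskip
\emph{Case 2: \eqref{eq:Z} holds and \eqref{eq:T} fails.} As before, there is
a network $J$ that satisfies $\varphi(a',b,c)$, $\varphi(a,b',c)$, and
$\varphi(a,b,o)$, with
\[
\lambda_0:=f(J+\varphi(a,b,c))<f(J)=:\lambda_1.
\]

If a network satisfies $\psi(x,y')$, $\psi(x',y')$, and $\psi(x',y)$, then by
\eqref{eq:Z} adding $\psi(x,y)$ preserves $f$. Starting from any network $I$,
make such additions one at a time, so that every addition that becomes
available is eventually made. This is possible because there are countably
many gadgets. Call the union $I^*$. Every finite network that maps to $I^*$
maps to a finite stage, and so has value at least $f(I)$. In $I^*$, every
relation defined by a gadget is \emph{rectangular} for every division of its
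ports into two blocks: the three statements above imply $\psi(x,y)$.

Work in $I^*$, where $I$ contains $J$. Write $\varphi_{12}$, $\varphi_{13}$,
$\varphi_{23}$ for the projections of $\varphi$ onto two blocks. They are also
defined by gadgets. Put
\begin{gather*}
D=\{z:\varphi_{13}(a,z)\text{ and }\varphi_{23}(b,z)\},\qquad
D_0=\{z:\varphi(a,b,z)\},\\
\Add(s,t,z)\iff\exists x,y\;\;
\varphi(x,b,s)\wedge\varphi(a,y,t)\wedge\varphi(x,y,z).
\end{gather*}
Then $o,c\in D$ and $o\in D_0$, and $\Add(o,o,o)$ holds. We need two further
facts.

\emph{Totality: for $s,t\in D$, some $z\in D$ has $\Add(s,t,z)$.} Choose $x,y$
with $\varphi(x,b,s)$ and $\varphi(a,y,t)$. The relation $\varphi_{12}$
contains $(x,b)$, $(a,b)$, and $(a,y)$, hence $(x,y)$. Choose $z$ with
$\varphi(x,y,z)$. The relation $\varphi_{13}$ contains $(a,s)$, $(x,s)$, and
$(x,z)$, hence $(a,z)$. Likewise, $\varphi_{23}$ contains $(b,t)$, $(y,t)$,
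and $(y,z)$, hence $(b,z)$.

\emph{Cancellation: if $\Add(s,t,z)$ holds and two arguments lie in $D_0$, so
does the third.} Let $x,y$ be the witnesses, and suppose that $s\in D_0$. From
$\varphi(a,b,s)$, $\varphi(x,b,s)$, and $\varphi(x,y,z)$, rectangularity in
the first block gives $\varphi(a,y,z)$. We also have $\varphi(a,y,t)$.
Rectangularity in the third block now shows that $t\in D_0$ if and only if
$z\in D_0$. Symmetrically, if $t\in D_0$, then $s\in D_0$ if and only if
$z\in D_0$.

Form $G_M$ from $J$ by adding fresh tuples $u_i,v_j$ with the sorts of the
third block. If row $i$ has its ones in columns $j_1,\dots,j_d$, add a chain
\[
\Add(s_{\ell-1},v_{j_\ell},s_\ell)\qquad(1\leq\ell\leq d),
\]
where $s_0=o$ and the other $s_\ell$ are fresh. Pin $u_i$ to $s_d$. The
boundary is as in Case~1. Let $P_{S,T}$ pin $v_j$ to $c$ for $j\in T$, pin
$v_j$ to $o$ for $j\notin T$, and pin $u_i$ to $o$ for $i\in S$.

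In situation (a), the network maps to $J^*$. The chains of rows in $S$ have
all inputs equal to $o$, so all their $s_\ell$ can be sent to $o$. The other
chains are evaluated using totality. Hence the value is at least $\lambda_1$.

In situation (b), contract the pins to obtain a network $I$, and consider the
given row in $I^*$. Its chain begins and ends at $o$. One input is $c$, and the
others are $o$. Cancellation from both ends puts every $s_\ell$ in $D_0$, and
one more application gives $c\in D_0$. Thus $J+\varphi(a,b,c)$ maps to $I^*$,
and $f(I)\leq\lambda_0$.
\end{proof}

In the \emph{online vector--matrix--vector problem}, a Boolean $n\times n$
matrix is followed by $n$ queries $(S,T)$. Each asks whether $S\times T$
contains a $1$, and must be answered before the next arrives. The OMv
conjecture would exclude total time $O(n^{2+\gamma})$ for every $\gamma<1$
\cite{HKNS}. A polynomial lower bound below needs only the much weaker
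assumption that this time is impossible for \emph{some} $\gamma>0$.

\begin{theorem}[Dichotomy]
\label{thm:main}
Let $\Delta$ be a finite or infinite table language with equality on a fixed
finite outcome set.
\begin{enumerate}[label=(\Alph*)]
\item If $\Delta$ is closed, then $\NCF=\HB$ on all models over $\Delta$. With
unit-cost arithmetic, $\CF$ can be computed in $O(m)$ time and maintained
exactly in $O(\log^2m)$ amortized time. It has exact summaries of $O(t)$ words.
If $\Delta$ is also finite, then $\CF$ takes finitely many values, and the
summaries have $O(t\log t)$ bits.

\item If $\Delta$ is not closed, then $\nu<\HB$ on some $\Delta$-network.
Moreover, there are a finite sublanguage $\Delta_0$ with equality and a
constant $\delta>0$ for which the following hold over $\Delta_0$.
\begin{enumerate}[label=(\roman*)]
\item In the worst case, $\delta$-summaries for $\CF$ need $\Omega(t^2)$ bits.
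\item Suppose that $\CF$ can be maintained within $\delta$, starting from the
empty model, in amortized time $U(m)$ per operation. Bounded error against an
oblivious adversary is allowed. Then the online vector--matrix--vector problem
can be solved with high probability in total time
\[
O\bigl(n^2\log^3n\cdot U(O(n^2))\bigr).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (A) combines Theorems~\ref{thm:exact} and~\ref{thm:dynamic} with
Propositions~\ref{prop:models} and~\ref{prop:summary}.

For (B), a violated identity involves finitely many tables. Let $\Delta_0$
consist of these and their equality tables. Apply Lemma~\ref{lem:matrix} to
$\nu$, and put $\delta=(\lambda_1-\lambda_0)/3$. Using $S=\{i\}$ and $T=\{j\}$,
a $\delta$-summary of $G_M$ determines $M_{ij}$. The $2^{n^2}$ matrices
therefore have distinct summaries, which proves (i).

The same count applies to any monotone function that violates an identity.
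Over a finite language, however, $\HB$ has summaries of $O(t\log t)$ bits.
Consequently,
\begin{equation}
\label{eq:Hclosed}
\HB\text{ satisfies \eqref{eq:Z} and \eqref{eq:T} over every table language
with equality.}
\end{equation}
Since $\nu$ violates one of them, $\nu<\HB$ on some $\Delta$-network.

For (ii), insert $G_M$. Given a query $(S,T)$, form $T'\subseteq T$ by keeping
each column independently with probability $q$. Insert $P_{S,T'}$, ask for the
value, and delete the pins. Do this $O(\log n)$ times for each $q=2^{-i}$ with
$1\leq i\leq\lceil\log_2n\rceil+1$. Answer yes if some estimate of $\nu$ is
below $(\lambda_0+\lambda_1)/2$.

If $M$ vanishes on $S\times T$, no correct estimate is that low. Otherwise,
some row in $S$ has $d\geq1$ ones in $T$. For the rate with
$1/(4d)<q\leq1/(2d)$, exactly one of them survives with probability
$dq(1-q)^{d-1}\geq1/8$. Thus, with high probability, some trial has value at
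most $\lambda_0$.

The total number of operations is $O(n^2\log^2n)$. Errors of the data structure
are controlled by taking the median of $O(\log n)$ independent copies.
Proposition~\ref{prop:models} turns all networks used into compatible models.
\end{proof}

In particular, if the online problem cannot be solved in time
$O(n^{2+\gamma})$, then no language in case (B) admits
$U(m)=O(m^{\gamma/2-\varepsilon})$ for any $\varepsilon>0$.

\begin{theorem}[Decidability]
\label{thm:decide}
Given a finite table language with equality and rational entries, it is
decidable whether it is closed.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we must decide whether some network has
$\nu(I)<\HB(I)$. We give a computable bound on the number of variables in a
smallest such $I$. Up to duplicate constraints, only finitely many networks
then remain, and each is checked by linear programming.

Order the variables of $I$. Colour each pair $x<y$ by its two sorts and by the
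summary of $I$ for $\HB$ with ordered boundary $(x,y)$.
Proposition~\ref{prop:summary} gives a computable bound on the number of
colours. By Ramsey's theorem, if $I$ has more than a computable number of
variables, some $x_1<x_2<x_3$ form a monochromatic triangle. These three
variables have the same sort.

Let $\varphi_{ij}$ be the gadget $I$ with ports $(x_i,x_j)$. The network
\[
I+\varphi_{23}(x_2,x_3)+\varphi_{13}(x_1,x_3)+\varphi_{12}(x_1,x_2)
\]
contains $I$ and maps to $I$, so its bound is $\HB(I)$. The three gadgets have
the same summary, so we may replace each by $\varphi_{12}$ without changing
the bound. The result satisfies $\varphi_{12}(x_2,x_3)$,
$\varphi_{12}(x_1,x_3)$, and $\varphi_{12}(x_1,x_2)$. By \eqref{eq:Hclosed},
adding $\varphi_{12}(x_2,x_2)$ also leaves the bound unchanged.

This last attachment is a copy of the network $I'$ obtained from $I$ by
identifying $x_1$ with $x_2$. Therefore
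\[
\HB(I')\geq\HB(I)>\nu(I)\geq\nu(I'),
\]
which contradicts the minimality of $I$.
\end{proof}

\begin{example}[Permutations and noise]
\label{ex:noise}
If all tables are matching tables, then $\nu$ is the least of the masses
$|p_r|$, as in the proof of Theorem~\ref{thm:exact}. So $\nu=\HB$ by
Lemma~\ref{lem:basic}(i), and the language is closed. This contains
\eqref{eq:katende}. Appendix~\ref{app:example} gives a closed language with
other tables.

Now let $w$ be a binary probability table whose two marginals equal $\pi$.
Suppose that $\pi$ is not a point mass and that the bipartite support of $w$ is
connected. The loop $w(x,x)$ has value $\sum_aw(a,a)<1$, while its split has
value $1$. By Lemma~\ref{lem:split}, no closed language contains $w$. In
particular, mixing a $\pi$-preserving permutation table with any positive
amount of $\pi\otimes\pi$ gives case (B), although every constant assignment
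in the support of $\pi$ is supported.
\end{example}

\begin{example}[Parity]
\label{ex:parity}
Take the uniform tables on $x+y+z=0$ and on $x+y+z=1$ over $\mathbb Z_2$.
Placing both on one triple gives value $0$. Replacing one of them by its
binary marginals gives value $1$. Thus \eqref{eq:T} fails.
\end{example}

\section{Discussion, Limitations, and Open Problems}
\label{sec:discussion}

The characterization of exactness, the summary bounds, and decidability are
unconditional. The polynomial bound on update time depends on the stated
assumption about the online problem. The constant $\delta$ depends on the
language, and coarser approximations are not classified.

Equality tables are part of the encoding in \cite{Katende}, and the lower
bounds need them. With only the table $\pi\otimes\pi$ on pairs of distinct
observables, every model is noncontextual. Adding equality puts this language
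in case (B) whenever $\pi$ is not a point mass.

Case (B) does not imply NP-hardness of a single evaluation. In
Example~\ref{ex:parity}, the uniform measure on solutions is uniform on its
projection to each constraint. Hence $\nu$ is the least table mass of such a
projection, and Gaussian elimination computes it.

\begin{openproblem}[Static complexity]
For which finite table languages in case (B) is $\CF$ computable in polynomial
time?
\end{openproblem}

\begin{openproblem}[Dependence on the outcome set]
The constants in Theorem~\ref{thm:dynamic} are $k^{O(k^2)}$, since every round
uses all maps to a smaller outcome set. Can the dependence on $k$ be made
polynomial for closed languages?
\end{openproblem}

\section{Conclusion}

For table languages with equality over a fixed finite outcome set, the
identity $\NCF=\HB$ holds exactly under the zigzag and triangle identities.
Where it holds, it gives linear-time evaluation, polylogarithmic updates, and
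boundary summaries with linearly many words. Where it fails, the language
encodes arbitrary matrices with a constant gap. Under the weak online
matrix assumption, iterated holonomy therefore succeeds on every such language
whose exact contextual fraction can be maintained in subpolynomial time.

\appendix
\section{A Two-Level Fixed-Point Formula}
\label{app:example}

Write $[k]=A\sqcup B$ with $|B|\geq2$, and let $c:A\to B$ be onto. Extend $c$
by the identity on $B$. Allow all probability tables whose support is one of
the following:
\begin{itemize}
\item the graph of a permutation of $B$;
\item the graph of a permutation of $A$ that permutes the fibres of $c$;
\item the graph of $c:A\to B$.
\end{itemize}
In a connected network, these constraints induce permutation constraints on the
coarse values $c(g(x))$. Let $F$ be the set of assignments into $B$ that
satisfy the induced constraints. Then
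\begin{equation}
\label{eq:two}
\NCF=\HB=\sum_{h\in F}\ \min_x\ \sum_{a:\,c(a)=h(x)}p_x(a).
\end{equation}

For the lower bound, give each $h\in F$ the weight displayed. In each
component, choose a section with probability proportional to $p_r$ on the
fibre over $h(r)$. Distinct members of $F$ differ at every variable, so the
load on each $x$ is at most $p_x$. Every support is the graph of a function,
and hence this is a packing.

For the upper bound, identify $B$ with a subset of $[k-1]$. The variables
$x^c$ lie in one component of $\rho I$, and its sections restrict injectively
to members of $F$. By (R2), the capacity vector at $x^c$ is at most $c_*p_x$.
Lemma~\ref{lem:basic}(i), applied to $\rho I$, bounds $\HB$ by the sum in
\eqref{eq:two}.

\end{document}
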